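\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.86in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{\bf A Direct Proof of the Stationarity Bounds\\
in Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the two main results of Adly and Le on
deterministic sharpness-aware minimization: the complexity bound above the
level $(L\rho)^{1/\alpha}$, and the convergence of the clipped rule.
If $p=x_k-h\nabla f(x_k)$ is the ordinary gradient step, the function
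$$
  F(z)=f(z)-\frac{\norm{z-p}^2}{2h}
$$
is nonincreasing along every ray issuing from $x_k$.  The inequality
$F(x_{k+1})\leq F(x_k)$ is already the required one-step estimate.
The descent lemma is not invoked, no square is expanded, and one summation
serves both theorems.  The hypotheses and the constants are the original
ones.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f:\R^n\to\R$ be bounded below, with an $L$-Lipschitz gradient.
For the problem
$$
  \min_{x\in\R^n}f(x),
$$
Adly and Le~\cite{AdlyLe} analyze the iteration
\begin{equation}\label{eq:sam}
  y_k=x_k+\rho_k\frac{\nabla f(x_k)}{\norm{\nabla f(x_k)}^\alpha},
  \qquad
  x_{k+1}=x_k-h\nabla f(y_k),
  \qquad 0\leq\alpha\leq1.
\end{equation}
With a constant $\rho_k=\rho$, it interpolates between the Sharpness-Aware
Minimization (SAM) of Foret et al.~\cite{Foret} at $\alpha=1$ and its
unnormalized version~\cite{AF} at $\alpha=0$.  Their paper has two main
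theorems.  The first bounds the time needed by the constant-$\rho$ rule to
reach any accuracy larger than $(L\rho)^{1/\alpha}$
\cite[Theorem~3]{AdlyLe}.  The second shows that clipping $\rho_k$ drives the
gradients to zero, with an $O(T^{-1/2})$ bound for the best one
\cite[Theorem~8]{AdlyLe}.  Our aim is to reach both with less calculation.

The underlying one-step estimate is well known.  Ajalloeian and
Stich~\cite[Section~4]{AS} prove it for biased gradient oracles, and versions
appear in Li et al.~\cite{PAGE} and in Berahas, Cao, and
Scheinberg~\cite[Lemma~3.9]{BCS}.  Si and Yun~\cite[Theorem~3.4]{SiYun} use
it for normalized SAM, and Khanh et al.~\cite{Khanh} develop the view of SAM
as an inexact gradient method.  More recently, Oikonomou and
Loizou~\cite{OL} control the relative gradient error under generalized
smoothness, for another update and with other constants.  The shortest earlier
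derivation that we know is the standard one, followed in
\cite[Lemma~1]{AdlyLe}.  It inserts the update into the descent lemma, applies
the polarization identity, regroups the squares, and discards a term of known
sign.

The auxiliary function used here comes from a different line of work.
L\'eger and Aubin-Frankowski~\cite{LAF} describe gradient methods through the
$c$-transform $p\mapsto\sup_z\{f(z)-c(z,p)\}$, and a quadratic cost $c$ gives
exact gradient descent.  Our function $F$ is the expression under this
supremum.  Its concavity is also the classical reason why gradient descent is a
majorization or difference-of-convex method; see, for instance, \cite{BL,AKT}.
We use the idea of these works, but none of their results.

The simplification consists of two points.
\begin{itemize}
  \item We measure both $x_k$ and $x_{k+1}$ from the exact gradient step.
  The two squares in the descent estimate are then present from the start,
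  and the estimate follows from the sign of one derivative.

  \item We prove the bound above the floor as a relative-error bound with
  $\theta=L\rho/\varepsilon^\alpha$.  The constant-$\rho$, unnormalized, and
  clipped rules thus become three choices of $\theta$ in one inequality.
\end{itemize}

Section~\ref{sec2} contains the whole analytic argument.
Section~\ref{sec3} applies it to the constant-$\rho$ rule and
Section~\ref{sec4} to the clipped rule.  Section~\ref{sec5} compares the
proof with the earlier one.

\section{Setting and a basic comparison}\label{sec2}

We work under the hypothesis of \cite{AdlyLe}.

\medskip
\noindent\textbf{Assumption 1.}
The objective $f:\R^n\to\R$ is differentiable, $\inf f>-\infty$, and there
is $L>0$ with $\norm{\nabla f(z)-\nabla f(x)}\leq L\norm{z-x}$ for all
$x,z\in\R^n$.

\medskip
Let $y_k\in\R^n$ be any points, and let
\begin{equation}\label{eq:update}
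  x_{k+1}=x_k-h\nabla f(y_k),\qquad 0<h\leq\frac1L.
\end{equation}
The letter $T$ denotes a positive integer, and we set
$$
  s_k=\norm{\nabla f(x_k)},\qquad
  r_k=\norm{y_k-x_k},\qquad
  \Delta_0=f(x_0)-\inf f.
$$
If \eqref{eq:sam} reaches a point with $s_k=0$, we put $y_k=x_k$, so that the
sequence stays there.

\begin{lemma}[Comparison with the gradient step]\label{lem:main}
Under Assumption~1, let $(x_k)$ satisfy \eqref{eq:update}.  Suppose that
$0\leq\theta<1$ and that $Lr_k\leq\theta s_k$ for all $k<T$.  Then
\begin{equation}\label{eq:descent}
  f(x_{k+1})\leq f(x_k)-\frac h2(1-\theta^2)s_k^2\qquad(k<T),
\end{equation}
and therefore
\begin{equation}\label{eq:sum}
  T\min_{k<T}s_k^2\leq\sum_{k<T}s_k^2\leq\frac{2\Delta_0}{h(1-\theta^2)}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k<T$.  Let $p=x_k-h\nabla f(x_k)$ and $F(z)=f(z)-\norm{z-p}^2/(2h)$.
Since $\nabla f$ is $L$-Lipschitz and $L\leq1/h$, every $z$ satisfies
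$$
  \inner{\nabla F(z)}{z-x_k}
  =\inner{\nabla f(z)-\nabla f(x_k)}{z-x_k}-\frac1h\norm{z-x_k}^2\leq0.
$$
So $F$ is nonincreasing along each ray from $x_k$, and
$F(x_{k+1})\leq F(x_k)$.  This gives \eqref{eq:descent}, because
$$
  \norm{x_k-p}=hs_k,
  \qquad
  \norm{x_{k+1}-p}=h\norm{\nabla f(y_k)-\nabla f(x_k)}
  \leq hLr_k\leq\theta hs_k.
$$
Adding \eqref{eq:descent} over $k<T$ and using $f(x_T)\geq\inf f$ gives
\eqref{eq:sum}.
\end{proof}

\section{The \texorpdfstring{constant-$\rho$}{constant-rho} rule above its
floor}\label{sec3}

In this section $(x_k)$ is given by \eqref{eq:sam} with $\rho_k=\rho>0$ and
$0<h\leq1/L$.  Thus $r_k=\rho s_k^{1-\alpha}$ whenever $s_k>0$.
For $\alpha>0$, write $\varepsilon_\alpha=(L\rho)^{1/\alpha}$.

\begin{theorem}[{Bound above the floor; \cite[Theorem~3]{AdlyLe}}]
\label{thm:floor}
Under Assumption~1, let $0<\alpha\leq1$ and $\varepsilon>\varepsilon_\alpha$.
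If
\begin{equation}\label{eq:T}
  T>\frac{2\Delta_0}
  {h\,\varepsilon^{2(1-\alpha)}\bigl(\varepsilon^{2\alpha}-L^2\rho^2\bigr)},
\end{equation}
then $s_k<\varepsilon$ for some $k<T$.
\end{theorem}

\begin{proof}
With $\theta=L\rho/\varepsilon^\alpha<1$, condition \eqref{eq:T} reads
$T\varepsilon^2>2\Delta_0/(h(1-\theta^2))$.  If $s_k\geq\varepsilon$ for all
$k<T$, then $Lr_k=(L\rho/s_k^\alpha)s_k\leq\theta s_k$ for these $k$, and
\eqref{eq:sum} gives the opposite inequality.
\end{proof}

\begin{corollary}[{Best gradient; \cite[Corollary~4]{AdlyLe}}]
Under Assumption~1, let $0<\alpha\leq1$, $b_T=\min_{k<T}s_k$, and
$c_\alpha=\varepsilon_\alpha^{2(1-\alpha)}$.  For every $T$,
$$
  b_T\leq\left(L^2\rho^2+\frac{2\Delta_0}{h\,c_\alpha T}\right)^{1/(2\alpha)}.
$$
\end{corollary}

\begin{proof}
The right-hand side is at least $\varepsilon_\alpha$, so assume
$b_T>\varepsilon_\alpha$.  By Theorem~\ref{thm:floor}, condition \eqref{eq:T}
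fails for $\varepsilon=b_T$.  Since $b_T^{2(1-\alpha)}\geq c_\alpha$, we get
$b_T^{2\alpha}-L^2\rho^2\leq2\Delta_0/(hc_\alpha T)$.
\end{proof}

\subsection{The unnormalized case}

\begin{theorem}[{Exponent zero; \cite[Theorem~6]{AdlyLe}}]
Under Assumption~1, let $\alpha=0$ and $L\rho<1$.  Then $s_k\to0$ and, for
every $T$,
$$
  \min_{k<T}s_k\leq\left(\frac{2\Delta_0}{h(1-L^2\rho^2)T}\right)^{1/2}.
$$
\end{theorem}

\begin{proof}
Here $Lr_k=L\rho s_k$, so \eqref{eq:sum} holds with $\theta=L\rho$ for every
$T$.  It gives the rate and the convergence of $\sum s_k^2$.
\end{proof}

\subsection{Equality on a quadratic}

The function $F$ also explains why the example of
\cite[Theorem~7]{AdlyLe} is extremal.  Take $f(x)=Lx^2/2$ on $\R$, $h=1/L$,
and $x_0\neq0$.  At every step $p=0$ and $F$ vanishes identically, so the
comparison of $F(x_{k+1})$ with $F(x_k)$ loses nothing.  The Lipschitz bound is
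an equality as well, whence $|x_{k+1}|=r_k$ and
$s_{k+1}=L\rho s_k^{1-\alpha}$.  For $0<\alpha\leq1$ and $k\geq1$, it follows
that
$$
  s_k=\varepsilon_\alpha
  \left(\frac{s_0}{\varepsilon_\alpha}\right)^{(1-\alpha)^k}
  \longrightarrow\varepsilon_\alpha.
$$
For $\alpha=0$, we find $s_k=(L\rho)^ks_0$, which tends to zero exactly when
$L\rho<1$.

\section{The clipped rule and exact stationarity}\label{sec4}

Given $\rho>0$ and $0<\theta<1$, the clipped rule of Adly and Le is
\eqref{eq:sam} with
\begin{equation}\label{eq:clip}
  \rho_k=\min\left\{\rho,\frac{\theta}{L}s_k^\alpha\right\}.
\end{equation}

\begin{theorem}[{Clipped SAM; \cite[Theorem~8]{AdlyLe}}]\label{thm:clip}
Under Assumption~1, let $(x_k)$ be given by \eqref{eq:sam} and
\eqref{eq:clip}, with $0\leq\alpha\leq1$ and $0<h\leq1/L$.  Then, for all $k$
and $T$,
$$
  f(x_{k+1})\leq f(x_k)-\frac h2(1-\theta^2)s_k^2,
  \qquad
  \min_{j<T}s_j\leq\left(\frac{2\Delta_0}{h(1-\theta^2)T}\right)^{1/2},
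$$
and $s_k\to0$.
\end{theorem}

\begin{proof}
We have $Lr_k=L\rho_ks_k^{1-\alpha}\leq\theta s_k$ if $s_k>0$, and $r_k=0$
otherwise.  Lemma~\ref{lem:main} therefore applies for every $T$.  It gives
both inequalities and $\sum s_k^2<\infty$, hence $s_k\to0$.
\end{proof}

\begin{remark}
For $\alpha>0$ and $\theta=L\rho/\varepsilon^\alpha$, clipping is inactive
exactly when $s_k\geq\varepsilon$.  From a common starting point, the two rules
thus produce the same iterates until the gradient norm first drops below
$\varepsilon$.  This is why one estimate yields the constants of both
Theorem~\ref{thm:floor} and Theorem~\ref{thm:clip}.
\end{remark}

\section{Conclusion}\label{sec5}

Starting from Assumption~1, the standard argument takes four steps to reach
the one-step estimate.  It obtains the descent lemma by integrating along a
segment, substitutes the update, polarizes
$\inner{\nabla f(x_k)}{\nabla f(y_k)}$, and collects and discards the term
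$\frac h2(1-Lh)\norm{\nabla f(y_k)}^2$.  In Lemma~\ref{lem:main}, one
sign check replaces these four steps.  Its only tools are the
Cauchy--Schwarz inequality and the fact that a function of one variable with
nonpositive derivative is nonincreasing.

The remaining part is shorter too.  Theorems~3, 6, and~8 and Corollary~4 of
\cite{AdlyLe} each have their own summation, and the analysis of the floor
works with the nonlinear decrement $s^2-L^2\rho^2s^{2(1-\alpha)}$.  Here all
four statements come from the single sum \eqref{eq:sum}.

The earlier proof was already short, and the gain concerns the argument only.
The inequalities are the known ones.  In particular, expanding the squares in
$F(z)\leq F(x_k)$ would return the descent lemma with constant $1/h$.  The
saving comes from proving this inequality directly in the form in which it is
used.

\begin{thebibliography}{99}

\bibitem{AKT}
H.~Abbaszadehpeivasti, E.~de Klerk, and A.~Taylor,
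On the convergence rate of the boosted difference-of-convex algorithm (DCA),
arXiv:2510.16569, 2025.

\bibitem{AdlyLe}
S.~Adly and B.~K.~Le,
Stationarity floors and vanishing perturbations in sharpness-aware
minimization, arXiv:2608.06692, 2026.

\bibitem{AS}
A.~Ajalloeian and S.~U.~Stich,
On the convergence of SGD with biased gradients, arXiv:2008.00051, 2020.

\bibitem{AF}
M.~Andriushchenko and N.~Flammarion,
Towards understanding sharpness-aware minimization,
in \emph{International Conference on Machine Learning}, 2022, pp.~639--668.

\bibitem{BCS}
A.~S.~Berahas, L.~Cao, and K.~Scheinberg,
Stochastic and noisy oracles in smooth continuous optimization,
arXiv:2610.41086, 2026.

\bibitem{BL}
C.~L.~Byrne and J.~S.~Lee,
Alternating minimization, proximal minimization and optimization transfer are
equivalent, arXiv:1512.03034, 2015.

\bibitem{Foret}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur,
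Sharpness-aware minimization for efficiently improving generalization,
in \emph{International Conference on Learning Representations}, 2021.

\bibitem{Khanh}
P.~D.~Khanh, H.-C.~Luong, B.~S.~Mordukhovich, and D.~B.~Tran,
Fundamental convergence analysis of sharpness-aware minimization,
in \emph{Advances in Neural Information Processing Systems}, vol.~37, 2024,
pp.~13149--13182.

\bibitem{LAF}
F.~L\'eger and P.-C.~Aubin-Frankowski,
Gradient descent with a general cost, arXiv:2305.04917, 2023.

\bibitem{PAGE}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik,
PAGE: a simple and optimal probabilistic gradient estimator for nonconvex
optimization, in \emph{International Conference on Machine Learning}, 2021.

\bibitem{OL}
D.~Oikonomou and N.~Loizou,
Curvature-scaled sharpness-aware minimization: convergence beyond smoothness,
arXiv:2610.29192, 2026.

\bibitem{SiYun}
D.~Si and C.~Yun,
Practical sharpness-aware minimization cannot converge all the way to optima,
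in \emph{Advances in Neural Information Processing Systems}, vol.~36, 2023,
pp.~26190--26228.

\end{thebibliography}

\end{document}
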